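# Overlapping Motifs Are Identifiable up to the Entropy of the Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Many processes first detect local patterns, or *motifs*, and then compute an output from the map of detections. Gupta, Bastani and Solar-Lezama proved that this map can be recovered from end-to-end supervision when motifs are so rare that their neighborhoods never meet. We determine how dense motifs can be. For i.i.d. inputs in any dimension and for Markov sequences, and for almost every local detector with a wide window, there is a sharp threshold. It occurs where the entropy of the motif label at one site equals the entropy rate of the input.

Below the threshold, every model with the same window, no larger label entropy, and small end-to-end error recovers the exact position and kind of almost every motif, provided the output is sensitive to local changes in the motif map. This holds even when motifs occupy a constant fraction of all positions. Above the threshold, a sparser model unrelated to the true motifs fits every task. We also determine, up to a logarithm, how much slack the bottleneck can tolerate.

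## 1 Introduction

A network with a discrete intermediate layer is easy to inspect, but inspection is informative only if the layer holds the variables that the true process uses. Concept bottleneck models (Koh et al., 2020) pursue this by supervising the layer. In scientific applications those variables are often the object of study, and only inputs and outputs are observed.

RNA splicing is one such application. Proteins bind short stretches of a sequence, and the pattern of bound sites determines where the sequence is cut. Gupta et al. (2024) found that end-to-end training through a sparse local layer improves models of binding. Gupta et al. (2026) then proved a Motif Identifiability Theorem: at the correct density, low end-to-end error forces low motif error. Their theorem requires motifs to be far apart and to be drawn independently of the background. They note that splicing satisfies neither requirement, and they leave overlapping motifs open. In $l$ dimensions with radius $r$, their separation condition allows motifs on at most a $(4r+1)^{-l}$ fraction of sites.

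We show that for typical detectors the limit is set by information rather than spacing. Motifs are identifiable when

$$\text{entropy of one motif label}\;<\;\text{entropy of the input per site},$$

and are not identifiable when the inequality is reversed. For example, take a uniform four-letter sequence and 79 equally frequent kinds of motif, the number of proteins in Gupta et al. (2024). The threshold is reached when about 20% of positions carry a motif. This figure does not shrink as the window grows, so each motif may overlap arbitrarily many others.

Counting bits does not prove this. It shows at best that the learned and true maps carry the same information, which leaves open that one is a scrambled encoding of the other. Our main idea is to glue two inputs together along a grid of windows. Any local model gives both inputs the same labels on that grid. Below the threshold, the two true motif maps share almost no information except their own labels on the grid. A learned label that can be read from either map must therefore be a function of the true label at the same site.

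**Contributions.** First, we prove both sides of the threshold (Theorem 1), with no separation between motifs and no division of the input into foreground and background. Second, we prove an inequality that holds for all local models simultaneously and does not involve the task (Theorem 2). It shows that the true density need not be known, and it describes what a model with a slightly wider window can learn. Third, we verify our assumption on the task for almost every scalar linear head, and give counterexamples showing what fails when the hypotheses are relaxed.

**Related work.** The closest result is the theorem of Gupta et al. (2026). That paper also bounds the information in a layer by its sparsity, and the view of sparsity as an information bottleneck is theirs. Our theorem does not contain theirs. They allow every detector and a weaker condition on the task, but require separated motifs. Other recent identifiability results for supervised learning (Gutheil et al., 2026; Zhou & Klindt, 2026) restrict the learned head to be linear. Here it is arbitrary. Appendix A discusses further work and the origins of our techniques.

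## 2 Preliminaries

The ground truth is $f^*=h^*\circ g^*$, where the *detector* $g^*$ produces a motif map and the *head* $h^*$ sends that map to a Euclidean space. A model is a composition $\hat f=\hat h\circ\hat g$.

The input is a random array $x\in A^I$ over a finite alphabet with $|A|\ge2$, indexed by the torus $I=(\mathbb Z/N\mathbb Z)^l$. We call its entries pixels and write $H_X$ for its entropy rate. Logarithms are natural. Throughout, $M=g^*(x)$ and $Z=\hat g(x)$.

**Locality.** Let $W=\{-r,\dots,r\}^l$ and $w=2r+1$. The class $\mathcal G_r$ consists of the maps $g(x)_i=g(x_{i+W})$ given by a rule $g:A^W\to\mathbb N$. The true labels lie in $\{0,\dots,n\}$, where $0$ means that no motif is present and $1,\dots,n$ are the kinds of motif. Unless stated otherwise, $\hat g$ may use any number of labels.

**Sparsity.** The *cost* $H(g)$ of a detector is the entropy of the single label $g(x)_0$. A detector with $n$ kinds has *density* $\delta(g)=P(g(x)_0\ne0)/n$. These are related by

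$$H(g)\le\Phi_n(\delta(g)),\qquad \Phi_n(\delta)=-(1-n\delta)\log(1-n\delta)-n\delta\log\delta, \tag{1}$$

with equality when all kinds are equally frequent. The function $\Phi_n$ increases on $[0,1/(n+1)]$.

## 3 The Threshold Theorem

### 3.1 Theorem Statement

We write $\mathcal E$ for end-to-end error and $\mathcal E_m$ for motif error (Section 3.2). The input is i.i.d. or Markov, and $g^*\sim p$ means that the entries of the rule $g^*$ are drawn independently from a distribution $p$ on $\{0,\dots,n\}$ (Section 3.3).

Fix a gap $\Delta>0$. The constants $c,C>0$ depend only on the input model (including $l$), $n$ and $\Delta$, and may change from line to line. We always assume $r\ge C$ and $N\ge Cw$.

**Theorem 1 (Threshold).** *Let $g^*\sim p$. Each conclusion below holds with probability at least $1-e^{-cw}$.*

*(a) Suppose $H(p)\le H_X-\Delta$. For every head $h^*$ satisfying $(\alpha,L)$-Block-Necessity, every $\hat g\in\mathcal G_r$ and every $\hat h$,*

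$$\mathcal E_m(\hat g)\le Cw^l\left(\frac{\mathcal E(\hat h\circ\hat g)}{\alpha}+\big(H(\hat g)-H(g^*)\big)_++\frac wL\right)+e^{-cw}.$$

*(b) Suppose $H(p)\ge H_X+\Delta$ and $N\le e^{cw}$. There is $\hat g\in\mathcal G_r$ with $n$ kinds such that*

$$\delta(\hat g)<\delta(g^*),\qquad H(\hat g)<H(g^*),\qquad \mathcal E_m(\hat g)\ge c,$$

*and for every head $h^*$ some $\hat h$ satisfies $P(\hat h(\hat g(x))\ne f^*(x))\le e^{-cw}$.*

The block size $L$ can grow with the input. For linear heads we obtain $L=\lfloor N^{1/3}\rfloor$, so the term $w/L$ vanishes on large inputs.

Part (a) rests on the following inequality. Let $\rho(\hat g)=H(M\mid Z)/|I|$ be the information per site about the true motifs that $\hat g$ loses.

**Theorem 2 (Rigidity).** *Let $g^*\sim p$ with $H(p)\le H_X-\Delta$. With probability at least $1-e^{-cw}$, for every integer $0\le t\le cr$ and every $\hat g\in\mathcal G_{r+t}$,*

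$$H\big(Z_0\mid M_{[-t,t]^l}\big)\le Cw^l\Big(H(\hat g)-H(g^*)+\rho(\hat g)+e^{-cw}\Big).$$

Since the left side is nonnegative, $g^*$ is essentially the cheapest local code that retains the motifs. For $t=0$, any equally cheap code is essentially a relabeling of it. For $t>0$, such a code is essentially a function of the true labels whose windows it sees in full.

### 3.2 Error Metrics

End-to-end error is $\mathcal E(\hat f)=\mathbb E\|\hat f(x)-f^*(x)\|^2$. For one-hot outputs this is twice the exact-match error. For noisy outputs with conditional mean $f^*(x)$ it is the excess squared risk.

Motif error is

$$\mathcal E_m(\hat g)=\min_\tau P\big(\tau(Z_0)\ne M_0\big),$$

where $\tau$ ranges over permutations of the labels. No displacement of a motif is forgiven. The error is measured per site, and dividing by $n\delta(g^*)$ gives an error per motif. If both detectors leave two thirds of the sites blank and $\mathcal E_m<1/3$, the optimal $\tau$ fixes $0$.

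### 3.3 Assumptions

Appendix B gives the formal details.

**Markov-Input.** Either the pixels are i.i.d. with full support, or $l=1$ and they form a cyclic Markov chain of fixed order with positive transition probabilities. Motifs occur wherever the input happens to match, so unlabeled data reveal nothing about them.

**Generic-Motifs.** The rule $g^*$ is drawn once, with independent entries of law $p$, and is then fixed. This is what we mean by "almost every detector." The head and the competing model may depend on $g^*$ arbitrarily.

**$(\alpha,L)$-Block-Necessity.** Take two input patches of side $L$ with the same border but different motifs. Exchanging them at a random position of a random input must change the output by at least $\alpha$ in mean square. Gupta et al. (2026) ask for sensitivity to a change in one motif. With overlap, one pixel can change many motifs, and these changes could cancel. Appendix F shows that sensitivity to single motifs is then insufficient.

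### 3.4 Proof Sketch

Block-Necessity and low end-to-end error make $H(M\mid Z)$ small. Below the threshold, the labels of $M$ are almost independent, so $H(M)\approx|I|H(g^*)$. A model of the same cost has no capacity left for anything else, and $H(Z\mid M)$ is small too.

Now let $x'$ agree with $x$ on the windows centered at a grid $J$, and let $M'=g^*(x')$. The labels $Z_J$ are common to both inputs, so they are nearly determined by $M$ and also by $M'$. The main technical step shows that $M$ and $M'$ are almost independent apart from the labels of identical windows. This step concerns $g^*$ alone, so no union bound over $\hat g$ is needed. It follows that each $Z_j$ is nearly a function of $M_j$. Appendix C gives the proof.

Above the threshold, a second random rule lets the head reconstruct the whole input (Appendix D).

## 4 Consequences for Sparse Training

**The true density need not be known.** Among models in $\mathcal G_r$ with error at most $\epsilon$, choose one of least cost. The truth is a candidate, so the cost term in Theorem 1(a) is zero. For equally frequent kinds, it suffices to minimize density.

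**Corollary 3.** *Let $p=(1-n\delta,\delta,\dots,\delta)$ with $\delta\le1/(n+1)$ and $\Phi_n(\delta)\le H_X-\Delta$. Then Theorem 1(a) holds without the cost term for all $\hat g\in\mathcal G_r$ with $n$ kinds and $\delta(\hat g)\le\delta(g^*)$.*

Together with Theorem 1(b), this shows that the critical density solves $\Phi_n(\delta)=H_X$. If $\log(n+1)<H_X$, every density is below the threshold.

**One scalar output suffices.** For a generic linear head, no necessity assumption has to be imposed.

**Corollary 4.** *Let $g^*\sim p$ with $H(p)\le H_X-\Delta$, and let $N\ge(5w)^3$. Let*

$$h^*(m)=|I|^{-1/2}\sum_{i:\,m_i\ne0}\theta_{i,m_i}$$

*with independent uniform signs $\theta_{i,a}$. With probability at least $1-e^{-cw}-4n^2N^{-l/3}$, all $\hat g\in\mathcal G_r$ and $\hat h$ with $\mathcal E(\hat h\circ\hat g)\le\epsilon\le1/2$ satisfy*

$$\mathcal E_m(\hat g)\le Cw^l\Big(\epsilon\log\tfrac1\epsilon+\big(H(\hat g)-H(g^*)\big)_++wN^{-1/3}\Big)+e^{-cw}.$$

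**The bottleneck must be tight.** Theorem 1(a) tolerates an excess cost of $o(w^{-l})$. Appendix F gives a model with excess cost $O(w^{-l}\log w)$, zero end-to-end error and constant motif error.

## 5 Conclusion

For almost every local detector, motifs remain identifiable under arbitrary overlap until the motif layer has enough capacity to carry the input. The result is asymptotic in the window width, concerns discrete activations, and gives no guarantee for optimization. It does not cover structured families such as thresholded linear filters, whose neighboring labels are correlated. Finding the threshold for those families remains open.

## A Additional Related Work

**Identifiability.** Without constraints, a predictor does not determine its representation, since a head can ignore appended information (Sevetlidis, 2026). Gutheil et al. (2026) recover categorical variables through a winner-take-all layer from many linear tasks. Zhou & Klindt (2026) recover continuous variables under a log-linear label model. Proving identifiability for almost all parameters is standard for latent variable models (Allman et al., 2009).

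**Sliding-block codes.** Entropy governs the *existence* of stationary codes. An ergodic source has i.i.d. factors of smaller entropy (Sinai, 1964; see Harvey et al., 2005, for finitary codes of i.i.d. sources), and can be encoded faithfully over any alphabet of larger log-size (Krieger, 1970). Near-optimal sliding-block encoders have nearly i.i.d. output (Mao et al., 2010). Theorem 2 concerns *uniqueness* within a given window.

**Techniques.** Lemma 7 is a version of the leftover hash lemma (Impagliazzo et al., 1989) for overlapping windows that share one table. Conditionally independent copies are a standard source of entropy inequalities (Zhang & Yeung, 1998), and inequality (5) is a standard bound on common information (cf. Gács & Körner, 1973). Lemma 10 adapts the Garden of Eden argument (Myhill, 1963), an entropy form of which appears in Marcovici et al. (2017). Appendix D adapts random binning (Cover, 1975).

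## B Formal Assumptions

### B.1 Markov-Input

In the Markov case, $P(x)\propto\prod_{i\in I}\pi(x_i\mid x_{i-k},\dots,x_{i-1})$ for a fixed positive kernel $\pi$, and $H_X$ is the entropy rate of the stationary chain. In the i.i.d. case, $H_X=H(x_0)$.

There is a constant $\kappa\in(0,1)$ such that the following hold for every box $V$ with sides at most $N/2$.

**(F1)** $\kappa P(x_V=v)\le P(x_V=v\mid x_{I\setminus V})\le\kappa^{-1}P(x_V=v)$. Also $P(x_0=a)\ge\kappa$ for all $a\in A$.

**(F2)** For each fixed $\eta>0$, the probability that $\big|-\log P(x_V)-|V|H_X\big|>\eta|V|$ is exponentially small in $|V|$.

Both are immediate for i.i.d. inputs. In the Markov case, at most $2k$ factors cross the boundary of $V$, and each is bounded below. So under every boundary condition, the law on $V$ is within constant factors of the stationary law. This gives (F1), and (F2) follows from the Chernoff bound for finite irreducible chains.

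We also use an elementary fact about repeats.

**(F3)** Suppose every symbol has conditional probability at least $\lambda$ at every pixel of an array, given the other pixels. Then $k$ disjoint pairs of pixels all agree with probability at most $(1-\lambda)^k$. Equality of the patterns on a set $V$ and on a nonzero translate of $V$ forces agreement on at least $|V|/3$ disjoint pairs.

The first statement follows by conditioning successively. The second follows by greedy selection, since each pair meets at most two others.

### B.2 Generic-Motifs

The entries $g^*(u)$, $u\in A^W$, are independent with law $p$ and independent of $x$. Entropies are always computed with the rules fixed. We write $\mathbb E_g$ for an average over the rule.

The proofs of Theorems 1(a) and 2 use only $4|I|$-wise independence of the entries, so they do not require detectors with exponentially long descriptions.

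### B.3 Block-Necessity

Let $5w\le L\le N/2$. A *patch* is an array $\zeta$ on a cube of side $L$. Its *border* is its outer $2w$ layers, and the rest is its *core*. Write $g^*(\zeta)$ for the labels of the windows contained in the patch. Write $x^{u\leftarrow\zeta}$ for $x$ with $\zeta$ written at position $u$.

The assumption is that whenever $\zeta,\zeta'$ have the same border and $g^*(\zeta)\ne g^*(\zeta')$,

$$\mathbb E_{x,u}\big\|f^*(x^{u\leftarrow\zeta})-f^*(x^{u\leftarrow\zeta'})\big\|^2\ge\alpha,$$

where $u$ is uniform on $I$.

## C Proof Below the Threshold

### C.1 The Glued Pair

Set

$$\eta=\min\Big\{\frac12,\frac{\Delta}{16\log(n+1)}\Big\},\qquad s=\lfloor r/6\rfloor,\qquad K=\lceil20/\eta\rceil,$$

and fix an integer $0\le t\le\eta s$. Choose $J_1\subset\mathbb Z/N\mathbb Z$ with consecutive gaps in $[Kw,2Kw]$, and let $J=J_1^l$. Then $|J|\ge|I|/(2Kw)^l$. For $j\in J$ define

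$$G_j=j+[-r-t,r+t]^l,\qquad \Lambda_j=j+[-t,t]^l,\qquad R_j=j+[-t-s,t+s]\times[-t,t]^{l-1}.$$

Let $G=\bigcup_jG_j$, and let $x'$ be a conditionally independent copy of $x$ given $x_G$. We regard $(x,x')$ as one array $X$ on a set $\Omega$ consisting of $G$ and two copies of $I\setminus G$. We call $x$ and $x'$ its *sheets*. Their windows are $U_i=x_{i+W}$ and $U_i'=x'_{i+W}$.

The *collar* consists of the pixels of $\Omega$ whose first coordinate has distance in $(r+t,\,r+t+s]$ from $J_1$. Let $\xi$ be the restriction of $X$ to the collar. A window centered in $R_j$ lies in the union of $G_j$ and the collar. Therefore

$$\Gamma=\Big\{i\in\bigcup_jR_j:\ U_i=U_i'\Big\}$$

is a function of $\xi$. It contains every $\Lambda_j$.

Let $F=F(\xi)$ index all windows of the first sheet, together with the windows of the second sheet centered outside $\Gamma$. For a rule $g$, let $P_{g,\xi}$ be the conditional law, given $\xi$, of the labels of the windows in $F$. Define the *defect*

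$$D(g)=\frac1{|I|}\,\mathbb E_\xi\,\mathrm{KL}\big(P_{g,\xi}\,\|\,p^{F}\big),$$

where $p^F$ is the product law. Lemmas 5–8 show that the defect is typically tiny. Lemma 9 shows that a small defect implies rigidity.

### C.2 Lemmas

**Lemma 5 (Local laws).** *Put $\lambda=\kappa^7$. Let $V$ be a box with sides at most $N/2$, contained in $G$ or in one copy of $I\setminus G$. Then*

$$\lambda P(x_V=v)\le P(X_V=v\mid X_{\Omega\setminus V})\le\lambda^{-1}P(x_V=v).$$

*Every symbol has conditional probability at least $\lambda$ at every pixel. Any two of the $2|I|$ windows, other than a pair $U_i,U_i'$ with $i\in\bigcup_jR_j$, are equal with probability at most $(1-\lambda)^s$.*

*Proof.* For $V$ outside $G$, the displayed bound follows from (F1). Suppose $V\subset G$. The joint law is $P(x)P(x')/P(x_G)$, so the conditional probability of $v$ is proportional to

$$\frac{P(v\mid x_{I\setminus V})\,P(v\mid x'_{I\setminus V})}{P(v\mid x_{G\setminus V})}.$$

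By (F1), this lies between $\kappa^3P(v)$ and $\kappa^{-3}P(v)$. Normalizing gives factors $\kappa^{\pm6}$, which proves the first two claims.

For windows at different positions, the last claim follows from (F3), since $w^l/3\ge s$. A window centered outside $\bigcup_jR_j$ has at least $s$ pixels outside $G$. So (F3) also applies to its two copies. ∎

Next we allot pixels to windows so that each label has almost one pixel of randomness to itself. The two sheets compete for the glued pixels, and we resolve this by moving their allotments outward.

**Lemma 6 (Anchors).** *Each window of each sheet can be assigned an* anchor *such that:*

1. *an anchor is a segment of $s$ pixels that avoids the collar and lies in $G$ or in one copy of $I\setminus G$;*
2. *distinct anchors are disjoint;*
3. *each window contains its anchor;*
4. *at most $(1+4\eta)s$ windows share an anchor.*

*Proof.* We treat each line parallel to the first axis separately. Call a point *central* if its first coordinate is within $t$ of $J_1$. Cut each interval of noncentral points into two nearly equal *arms*. Number the points of an arm $1,\dots,T$, moving away from the adjacent central interval. Then $T\ge(K-1)r$, and the collar occupies the points $r+1,\dots,r+s$.

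Let $b=\lfloor(1+\eta)s\rfloor$. On each arm, define

$$\text{slot }\nu=\{(\nu-1)s+1,\dots,\nu s\},\qquad \text{run }k=\{(k-1)b+1,\dots,\min(kb,T)\}.$$

For large $r$ we have $6s\le r<7s$. So slots $1,\dots,6$ precede the collar and slots $\nu\ge9$ follow it. Assign the windows centered in run $k$ a slot in their own sheet, as follows.

- For $k\le3$, use slot $k$ in the first sheet and slot $k+3$ in the second.
- For $k\ge4$, use slot $\nu(k)=\max\{k+5,\lfloor(k-1)b/s\rfloor\}$.

Windows at central points join run 1 of the arm to their right, in their own sheet.

These slots fit inside the arm. Indeed $(k-1)b<T$, and $(k+5)s<Ts/b+6s\le T$ because $1-s/b\ge\eta/3$. Also $\nu(k)\ge9$, and $\nu(k)$ is strictly increasing because $b\ge s$. This proves 1 and 2.

For 3, runs $1,2,3$ and slots $1,\dots,6$ all lie in $[1,6s]$. A central point is within $4s+2t\le r$ of every pixel of its anchor. For $k\ge4$, the end of the slot exceeds the start of the run by less than $6s\le r$. The end of the run exceeds the start of the slot by less than $b+2s\le r$.

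Finally, at most $b+2t+1\le(1+4\eta)s$ windows share an anchor. ∎

**Lemma 7 (Hashing overlapping windows).** *Let $Y$ be any finite random array. Let $(U_e)_{e\in F}$ be $A^W$-valued windows, each read from a fixed tuple of its pixels. Partition $F$ into nonempty groups $F_k$. Let $V_k$ be disjoint pixel sets such that every window in $F_k$ reads all of $V_k$. Suppose that sets $\mathcal T_k\subset A^{V_k}$ satisfy*

$$P(Y_{V_k}=v\mid\text{all other pixels})\le e^{-\sigma}\qquad(v\in\mathcal T_k).$$

*Call $Y$ good if its windows are pairwise distinct and $Y_{V_k}\in\mathcal T_k$ for all $k$. Call a label array $m$ typical if $p^{F_k}(m_{F_k})\ge e^{-\sigma'}$ for all $k$. Let $\beta_1=P(Y\text{ is not good})$ and $\beta_2=p^F(m\text{ is not typical})$.*

*Then for $g\sim p$, the law $P_g$ of $\mathbf m=(g(U_e))_{e\in F}$ satisfies*

$$\mathbb E_gH(P_g)\ge|F|H(p)-C|F|\big(\beta_1+\sqrt{\beta_2}\big)-|F|^3e^{\sigma'-\sigma}.$$

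*Proof.* Put $Q_g(m)=P(\mathbf m=m,\ Y\text{ good})$. Using $q\log q\ge q-1$ and $-\log Q_g\ge0$,

$$H(P_g)\ge P(\text{good})\,H(\mathbf m\mid\text{good})\ge\mathbb E\big[-\mathbf 1_{\text{good}}\mathbf 1_{\text{typical}}\log Q_g(\mathbf m)\big]-\beta_1. \tag{2}$$

Now let $g$ be random. Given a good $Y$, the array $\mathbf m$ has law $p^F$. Condition on a good $Y$ and on a typical value $\mathbf m=m$. Let $\mathcal U$ be the set of window patterns of $Y$. The entries of $g$ outside $\mathcal U$ are still independent with law $p$.

Evaluate $Q_g(m)$ using an independent copy $\tilde Y$ with windows $\tilde U_e$. Dropping the constraints on windows in $\mathcal U$ gives

$$\mathbb E\big[Q_g(m)\mid Y,\ \mathbf m=m\big]\le p^F(m)\;\mathbb E_{\tilde Y}\Big[\mathbf 1_{\tilde Y\text{ good}}\prod_{e:\,\tilde U_e\in\mathcal U}\frac1{p(m_e)}\Big].$$

Suppose $\tilde Y$ is good and some $e\in F_k$ has $\tilde U_e\in\mathcal U$. Then $\tilde Y_{V_k}$ is determined by $e$ and an element of $\mathcal U$. It therefore lies in a set $\mathcal D_k\subset\mathcal T_k$ of size at most $|F|^2$ that depends only on $Y$. By typicality, group $k$ then contributes a factor of at most $e^{\sigma'}$. So the last expectation is at most

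$$\mathbb E_{\tilde Y}\prod_k\big(1+e^{\sigma'}\mathbf 1[\tilde Y_{V_k}\in\mathcal D_k]\big)\le\big(1+|F|^2e^{\sigma'-\sigma}\big)^{|F|},$$

where we integrated out one set $V_k$ at a time. Jensen's inequality gives

$$\mathbb E\big[-\log Q_g(m)\mid Y,\ \mathbf m=m\big]\ge-\log p^F(m)-|F|^3e^{\sigma'-\sigma}.$$

Finally, $\sum_ap(a)\log^2p(a)\le C$. By Cauchy–Schwarz, atypical arrays contribute at most $C|F|\sqrt{\beta_2}$ to $\mathbb E_{m\sim p^F}[-\log p^F(m)]=|F|H(p)$. Substituting into (2) proves the lemma. ∎

**Lemma 8 (Small defect).** *If $H(p)\le H_X-\Delta$, then $\mathbb E_gD(g)\le e^{-cw}$.*

*Proof.* Each individual label has law $p$ when $g$ is random. Hence

$$|I|\,\mathbb E_gD(g)=\mathbb E|F|\,H(p)-\mathbb E_gH(\text{labels of }F\mid\xi). \tag{3}$$

Let $S=\lceil e^{c_0w}\rceil$ for a small constant $c_0$ chosen below. If $N\le2S$, treat the whole torus as one region. Otherwise divide it into boxes with sides in $[S,2S]$. For a region $B$, let $F_B$ consist of the windows in $F$ that lie inside $B$, in either sheet. At most $2lw|I|/S$ windows belong to no $F_B$. By the chain rule,

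$$H(\text{labels of }F\mid\xi)\ge\sum_BH(\text{labels of }F_B\mid\xi,\ X\text{ outside }B).$$

Apply Lemma 7 to each term, under the conditional law, grouping the windows by anchor. The anchors lie inside $B$ and avoid the collar, so none of their pixels is conditioned on. Take

$$\mathcal T_k=\{v:P(x_{V_k}=v)\le e^{-s(H_X-\Delta/4)}\},\qquad e^{-\sigma}=\lambda^{-1}e^{-s(H_X-\Delta/4)},\qquad \sigma'=s(H_X-\Delta/2).$$

Lemma 5 verifies the hypothesis on $\mathcal T_k$. We bound the three error terms.

- We have $e^{\sigma'-\sigma}=\lambda^{-1}e^{-s\Delta/4}$.
- The average of $\beta_1$ over the conditioning is at most $CS^{2l}e^{-cw}$, by (F2) and Lemma 5. The pairs excluded in Lemma 5 cause no repeats, because $F$ keeps only one member of such a pair when the two are equal.
- Under $p^F$, the sum of $-\log p(m_e)$ over a group has mean at most $(1+4\eta)sH(p)\le s(H_X-3\Delta/4)$. Its terms are independent, and $\mathbb E\,p(m_e)^{-1/2}\le\sqrt{n+1}$. The Chernoff bound gives $\beta_2\le CS^le^{-cw}$, uniformly in $p$.

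Thus each region loses at most $CS^{3l}e^{-cw}$, with $c$ independent of $c_0$. By (3),

$$\mathbb E_gD(g)\le CS^{3l}e^{-cw}+Cw/S.$$

Choosing $c_0$ small completes the proof. ∎

**Lemma 9 (Gluing).** *For every fixed $g^*$ and every $\hat g\in\mathcal G_{r+t}$,*

$$\frac{\lambda^3}{(2Kw)^l}\,H\big(Z_0\mid M_{[-t,t]^l}\big)\le2\big(H(\hat g)-H(g^*)+\rho(\hat g)\big)+3D(g^*).$$

*Proof.* Write $D=D(g^*)$ and $M'=g^*(x')$. We bound $H(Z_J\mid M_\Gamma,\xi)$ from both sides.

*Upper bound.* By data processing and convexity, $\mathrm{KL}(\mathrm{law}(M)\,\|\,p^I)\le D|I|$. This divergence is at least $\sum_iH(M_i)-H(M)$, so $H(M)\ge|I|(H(g^*)-D)$. Since $H(Z)\le|I|H(\hat g)$,

$$H(Z\mid M)=H(Z)-H(M)+H(M\mid Z)\le|I|\big(H(\hat g)-H(g^*)+\rho(\hat g)+D\big). \tag{4}$$

If $Y_0$ is a function of $Y_1$ and also a function of $Y_2$, then any random variable $Q$ satisfies

$$H(Q\mid Y_0)=H(Q\mid Y_1)+\mathrm I(Q;Y_1\mid Y_0)\le H(Q\mid Y_1)+H(Q\mid Y_2)+\mathrm I(Y_1;Y_2\mid Y_0). \tag{5}$$

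Apply this conditionally on $\xi$, with $Q=Z_J$, $Y_1=M$, $Y_2=M'$ and $Y_0=M_\Gamma=M'_\Gamma$.

By locality, $Z_J=\hat g(x)_J=\hat g(x')_J$. Both sheets have the input law, so each of the two conditional entropies is at most $H(Z\mid M)$. Under $p^F$, the sheets' labels are independent given those on $\Gamma$. Conditional mutual information is the least divergence to a law with this property, so $\mathrm I(M;M'\mid M_\Gamma,\xi)\le D|I|$. Therefore

$$H(Z_J\mid M_\Gamma,\xi)\le2H(Z\mid M)+D|I|. \tag{6}$$

*Lower bound.* The variable $\xi$, and the variables $Z_{j'}$ and $M_{\Gamma\cap R_{j'}}$ for $j'\ne j$, are functions of $X_{\Omega\setminus G_j}$. The chain rule gives

$$H(Z_J\mid M_\Gamma,\xi)\ge\sum_{j\in J}H\big(Z_j\mid M_{\Gamma\cap R_j},\,X_{\Omega\setminus G_j}\big).$$

Call $j$ *clean* if the sheets differ at both pixels $j\pm(r+t+1)e_1$, where $e_1$ is the first unit vector. This event is determined by $X_{\Omega\setminus G_j}$, and by Lemma 5 it has probability at least $\lambda^2$. Every window centered in $R_j\setminus\Lambda_j$ contains one of these two pixels. So $\Gamma\cap R_j=\Lambda_j$ when $j$ is clean.

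Fix a value of $X_{\Omega\setminus G_j}$ for which $j$ is clean. By Lemma 5, the conditional law of $X_{G_j}$ is a mixture giving weight $\lambda$ to the unconditional law. Both $Z_j$ and $M_{\Lambda_j}$ are functions of $X_{G_j}$. Conditional entropy is nonnegative and concave in the joint law. So under this conditioning, the entropy of $Z_j$ given $M_{\Lambda_j}$ is at least $\lambda H(Z_0\mid M_{[-t,t]^l})$. Hence

$$H(Z_J\mid M_\Gamma,\xi)\ge\lambda^3|J|\,H\big(Z_0\mid M_{[-t,t]^l}\big).$$

Combine this with (4) and (6), and divide by $|I|$. ∎

**Lemma 10 (Accurate models retain the motifs).** *Under $(\alpha,L)$-Block-Necessity, every $\hat g\in\mathcal G_{2r}$ and every $\hat h$ satisfy*

$$\rho(\hat g)\le C\big(\mathcal E(\hat h\circ\hat g)/\alpha+w/L\big).$$

*Proof.* Let $\zeta$ be a patch with the input law. Let $\psi(\zeta)$ consist of its border and the labels that $\hat g$ gives to windows inside it. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $\psi(\zeta)$.

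Let $B$ be the set of centers of the $g^*$-windows inside the patch, so that $|B|=(L-2r)^l\ge(L/2)^l$. The border has entropy at most $CwL^{l-1}$. By data processing,

$$H(M_B\mid Z)\le H\big(g^*(\zeta)\mid\psi(\zeta)\big)+CwL^{l-1}\le H\big(g^*(\zeta)\mid g^*(\zeta')\big)+CwL^{l-1}.$$

Shearer's inequality (Chung et al., 1986) states that if a family of sets covers each coordinate $k$ times, the entropies on these sets sum to at least $k$ times the joint entropy. Applied conditionally on $Z$ to all translates of $B$, it gives $|B|\,H(M\mid Z)\le|I|\,H(M_B\mid Z)$. Thus, with no assumption on the head,

$$\rho(\hat g)\le C\Big(L^{-l}H\big(g^*(\zeta)\mid g^*(\zeta')\big)+w/L\Big). \tag{7}$$

Now take $x$ and $u$ independent of the patches. The inputs $x^{u\leftarrow\zeta}$ and $x^{u\leftarrow\zeta'}$ have the same image under $\hat g$, because any window meeting the core lies inside the patch. By (F1), each has law at most $\kappa^{-1}$ times the input law. The triangle inequality and Block-Necessity give

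$$\alpha\,P\big(g^*(\zeta)\ne g^*(\zeta')\big)\le\mathbb E\big\|f^*(x^{u\leftarrow\zeta})-f^*(x^{u\leftarrow\zeta'})\big\|^2\le4\mathcal E/\kappa.$$

By Fano's inequality, $H(g^*(\zeta)\mid g^*(\zeta'))\le\log2+CL^l\mathcal E/\alpha$. Substitute this into (7). ∎

**Lemma 11 (Frequencies).** *Let $p$ be any distribution on $\{0,\dots,n\}$, and let $\varphi(x)$ be a fixed function with at most $C$ values. For $g\sim p$, with probability at least $1-e^{-cw}$, the law of $(g(x)_0,g(x)_{e_1},\varphi(x))$ is within $e^{-cw}$ of $p\otimes p\otimes\mathrm{law}(\varphi)$ in total variation.*

*Proof.* Fix an outcome. Let $Q$ be its probability given $g$, and let $q$ be its probability under the product law. By (F3), the four windows at $0$ and $e_1$ in two independent inputs are distinct except with probability $e^{-cw}$. Hence $|\mathbb E_gQ-q|\le e^{-cw}$ and $|\mathbb E_gQ^2-q^2|\le e^{-cw}$. Apply Markov's inequality to $(Q-q)^2$ and take a union bound over outcomes. ∎

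### C.3 Main Proof

*Proof of Theorem 2.* By Lemma 8, Markov's inequality and a union bound over $t\le\eta s$, all the corresponding defects are at most $e^{-cw}$ with probability at least $1-e^{-cw}$. Apply Lemma 9. ∎

*Proof of Theorem 1(a).* Take $t=0$ in Theorem 2. It bounds $H(Z_0\mid M_0)$, and it also implies $H(g^*)-H(\hat g)\le\rho(\hat g)+e^{-cw}$. Since $H(M_0\mid Z_0)=H(Z_0\mid M_0)+H(g^*)-H(\hat g)$, we obtain

$$H(Z_0\mid M_0)+H(M_0\mid Z_0)\le Cw^l\Big(\big(H(\hat g)-H(g^*)\big)_++\rho(\hat g)\Big)+e^{-cw}. \tag{8}$$

The left side is at least $\mathcal E_m(\hat g)$. To see this, note that every distribution $q$ satisfies $1-\max q\le-\log\max q\le H(q)$. So the best predictor of $Z_0$ from $M_0$ errs with probability at most $H(Z_0\mid M_0)$, and likewise in the other direction. The label pairs on which both predictors are right form a partial matching, which extends to a permutation $\tau$.

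Lemma 10 now completes the proof. ∎

*Proof of Corollary 3.* By Lemma 11, the law of $M_0$ is within $e^{-cw}$ of $p$ with the required probability. Entropy on a fixed alphabet is Hölder continuous. So (1) and $\delta(\hat g)\le\delta(g^*)$ give $H(\hat g)\le\Phi_n(\delta)+e^{-cw}\le H(g^*)+2e^{-cw}$. ∎

## D Proof Above the Threshold

**Lemma 12 (Decoding the input).** *Let $\hat p$ be a distribution on $\{0,\dots,n\}$ with $H(\hat p)\ge H_X+\Delta/2$, and let $N\le e^{cw}$. For $\hat g\sim\hat p$, a decoder that knows $\hat g$ recovers $x$ from $\hat g(x)$ except with probability $e^{-cw}$ over $x$ and $\hat g$.*

*Proof.* Let $a=\lfloor r/2\rfloor$, and tile $I$ by boxes with sides in $[a,r]$. Every window centered in a tile contains that tile.

Call $y\in A^I$ *admissible* if no pattern on a cube of side $a$ occurs twice in $y$, and $P(x_V=y_V)\ge e^{-(H_X+\Delta/8)|V|}$ for every tile $V$. By (F2) and (F3), $x$ is admissible except with probability $|I|^2e^{-cw}$. The decoder returns any admissible preimage of $Z$.

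Given an admissible $x$, the array $Z$ has law $\hat p^I$. Since $H(\hat p)\ge H_X>0$, we have $\max\hat p\le1-c$. Call $z$ *regular* if, for every tile $V$ and every shift $u\ne0$,

$$\hat p^V(z_V)\le e^{-(H_X+\Delta/4)|V|}\qquad\text{and}\qquad\#\{i\in V:z_i\ne z_{i+u}\}\ge c_1|V|.$$

For small $c_1$, Chernoff bounds show that $Z$ is regular except with probability $|I|^2e^{-cw}$. For the second condition, use $|V|/3$ disjoint pairs as in (F3).

Condition on an admissible $x$ and a regular $Z=z$, and let $y\ne x$ be admissible. Call a window of $y$ *new* if it does not occur in $x$. The new windows are distinct, so each contributes an independent factor $\hat p(z_i)$ to $P(\hat g(y)=z)$. There are two cases for a tile $V$ with $y_V\ne x_V$.

- *The pattern $y_V$ occurs nowhere in $x$.* Then all windows centered in $V$ are new, and they contribute at most $e^{-(H_X+\Delta/4)|V|}$. There are at most $e^{(H_X+\Delta/8)|V|}$ choices of $y_V$.
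- *The pattern $y_V$ equals $x_{V+u}$.* The shift $u$ is nonzero and unique. The window of $y$ at $i\in V$ is either new or equal to the window of $x$ at $i+u$. The latter rules out $\hat g(y)=z$ when $z_i\ne z_{i+u}$. So either the probability is zero, or at least $c_1|V|$ windows are new and contribute at most $e^{-c|V|}$. There are at most $|I|$ choices of $y_V$.

The expected number of admissible $y\ne x$ with $\hat g(y)=z$ is therefore at most

$$\prod_V\big(1+e^{-\Delta|V|/8}+|I|e^{-c|V|}\big)-1.$$

Every tile has $|V|\ge w/5$. So this quantity and the two failure probabilities above are exponentially small once the constant in $N\le e^{cw}$ is small enough. ∎

*Proof of Theorem 1(b).* Mix $p$ with the point mass at label $0$ until the mixture $\hat p$ has entropy $H_X+\Delta/2$. By uniform continuity of entropy, $\hat p(0)\ge p(0)+c$.

By Lemmas 11 and 12, we can fix a rule $\hat g$ whose label law is within $e^{-cw}$ of $\hat p$ and whose decoder errs with probability at most $e^{-cw}$. For any head, let $\hat h$ decode $x$ and apply $f^*$.

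Now draw $g^*$ and apply Lemma 11 with $\varphi(x)=\hat g(x)_0$. The law of $(M_0,Z_0)$ is exponentially close to $p\otimes\hat p$. This gives both strict inequalities, and $\mathcal E_m(\hat g)\ge1-\max p-e^{-cw}\ge c$. ∎

## E Linear Heads

*Proof of Corollary 4.* Let $L=\lfloor N^{1/3}\rfloor$. For $(i,a),(i',a')\in[L]^l\times[n]$, define

$$\Sigma_{(i,a),(i',a')}=\frac1{|I|}\sum_{u\in I}\theta_{u+i,a}\,\theta_{u+i',a'}.$$

The diagonal entries are $1$. Since $L\le N/2$, the summands of an off-diagonal entry are distinct products of two independent signs. Such an entry has mean zero and variance $1/|I|$. Hence $\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le n^2N^{-l/3}$, and $\Sigma\succeq\frac12\mathrm{Id}$ with probability at least $1-4n^2N^{-l/3}$.

Assume this event. For patches $\zeta,\zeta'$ with the same border, let $d(\zeta,\zeta')$ count the sites at which their true labels differ. Evaluating the quadratic form $\Sigma$ on the difference of their one-hot motif maps gives

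$$\mathbb E_u\big(f^*(x^{u\leftarrow\zeta})-f^*(x^{u\leftarrow\zeta'})\big)^2\ge\frac{d(\zeta,\zeta')}{2|I|}. \tag{9}$$

The left side does not depend on $x$. In particular, the head without its factor $|I|^{-1/2}$ satisfies $(1/2,L)$-Block-Necessity for every $g^*$.

To obtain the normalized bound, we perturb many patches at once. Place $\lfloor N/L\rfloor^l$ disjoint cubes of side $L$, translated by a common uniform shift. Obtain $\tilde x$ by resampling their cores conditionally on $Z$ and on all pixels outside the cores. Then $\tilde x$ has the input law and $\hat g(\tilde x)=Z$.

No window or Markov factor meets two cores, so the cores are conditionally independent. Each pair of old and new patches has the law of $(\zeta,\zeta')$ in Lemma 10, whatever the shift. Thus $f^*(x)-f^*(\tilde x)$ is a sum of conditionally independent symmetric terms, one per cube. By (9),

$$4\epsilon\ge\mathbb E\big(f^*(x)-f^*(\tilde x)\big)^2\ge\lfloor N/L\rfloor^l\,\frac{\mathbb E\,d(\zeta,\zeta')}{2|I|}.$$

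So $\mathbb E\,d(\zeta,\zeta')\le C\epsilon L^l$. Fano's inequality at each site, together with concavity, gives $H(g^*(\zeta)\mid g^*(\zeta'))\le CL^l\epsilon\log(1/\epsilon)$. Apply (7) and (8). ∎

## F Counterexamples for the Hypotheses

Each example lies below the threshold and has zero end-to-end error. The claims hold with probability tending to one as $r\to\infty$. In F.1 and F.2, fix $p$ with $H(p)<H_X$, $p(0)>0$ and $p(1)=p(2)=\delta>0$.

### F.1 A small excess cost

Let $a=\lfloor r/2\rfloor$ and $v=(2a+1)^l$. For a binary rule $\varphi\in\mathcal G_a$, put $B_i=\max_{\|k\|_\infty\le a}\varphi(x)_{i+k}$. There is a rule with

$$P(\varphi(x)_0=1)\le0.6/v\qquad\text{and}\qquad0.3\le P(B_0=1)\le0.6.$$

To find one, make each entry $1$ independently with probability $1/(2v)$. By Lemma 11, the first bound holds with probability $1-o(1)$, and it implies $P(B_0=1)\le0.6$. By (F3), the mean of $P(B_0=1)$ is at least $1-e^{-1/2}-o(1)>0.35$. So some rule satisfies all the bounds.

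Let $Z_i$ record both $\varphi(x)_i$ and $M_i$, with kinds 1 and 2 exchanged when $B_i=1$. This detector lies in $\mathcal G_r$, and a head can compute $B$ and undo the exchanges. By Lemma 11,

$$H(\hat g)\le H(g^*)+Cw^{-l}\log w\qquad\text{and}\qquad\mathcal E_m(\hat g)\ge0.6\,\delta-o(1).$$

The factor $w^l$ multiplying the excess cost is therefore optimal up to $\log w$.

### F.2 A wider window

Let $Z_i$ be $M_i$ with kinds 1 and 2 exchanged whenever $M_{i+e_1}\ne0$. This detector lies in $\mathcal G_{r+1}$. It has the same blank sites as $g^*$, so it has the same density and determines $M$. By Lemma 11, its cost exceeds $H(g^*)$ by at most $e^{-cw}$, while

$$\mathcal E_m(\hat g)\ge2\delta\min\{p(0),1-p(0)\}-o(1).$$

So the local recodings permitted by Theorem 2 for $t>0$ do occur. Viewing $g^*$ as a member of $\mathcal G_{r+1}$ also shows that Theorem 1(a) cannot hold for every detector.

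### F.3 Sensitivity to single motifs

Let the pixels be uniform on $\{0,1,2,3\}$, let $p=(\frac12,\frac12)$, and let $h^*$ be the parity of the number of motifs. Inserting or deleting any one motif changes the output. Nevertheless,

$$Z_i=M_i+x_i+x_{i+e_1}\pmod2$$

defines a detector in $\mathcal G_r$ with the same parity as $M$. By Lemma 11, its cost exceeds $H(g^*)$ by at most $e^{-cw}$, and its motif error is $\frac12-o(1)$.
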